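# Stein's phenomenon for the projection onto a closed convex set: critical dimensions five and six

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimators of a $p$-variate normal mean, with identity covariance and squared error loss, which must take values in a closed convex set $K$, while the true mean may lie anywhere in $R^p$. We ask when the restricted mle, the projection onto $K$, is admissible in this class. For polyhedra the answer is complete: the projection is inadmissible if and only if the recession cone has dimension at least three, or has dimension two and $\dim K\ge5$. In particular it is admissible for every polytope. It is also admissible for every compact convex set of dimension at most five, and this fails in each higher dimension. For the $\ell_q$ ball with $2<q<\infty$ it is inadmissible exactly when $p>5+3/(q-1)$, and we construct a dominating estimator. For general closed convex sets, a volume growth condition is sufficient for inadmissibility.

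## 1 Introduction

Suppose that we observe $x\sim N_p(\mu,I_p)$ and evaluate an estimator $\hat\mu$ by the risk
$$R(\hat\mu,\mu)=E_\mu\|\hat\mu-\mu\|^2 .$$
Let $K$ be a nonempty closed convex set. The mle under the restriction $K$ is the orthogonal projection $x_K$. If $K$ is an affine subspace, $x_K$ is inadmissible exactly when $\dim K\ge3$ (Stein (1956)).

For a cone $K$ whose dual has piecewise smooth boundary, Kuriki and Takemura (1997) proposed improvements of the form
$$\Bigl(1-\frac{c(x)}{\|x_K\|^2}\Bigr)x_K, \tag{1}$$
where $c(x)$ is determined by curvature. Their risk calculation does not use $\mu\in K$, so the gain persists when the restriction is false. This leads us to ask for which convex sets such a gain is possible.

**Throughout, estimators take values in $K$ and risks are compared at all $\mu\in R^p$.** The words admissible and inadmissible always refer to this problem.

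This formulation isolates Stein's phenomenon. When $\mu$ is confined to $K$, the projection can be improved already on a half-line, because it is not generalized Bayes (Sacks (1963)). In our problem $x_K$ is generalized Bayes for Lebesgue measure whatever $K$ is, just as $x$ is in Stein's problem.

One might expect an improvement only when $K$ is more than two-dimensional at infinity. We prove that this condition, expressed by volume growth, is sufficient. It is not necessary, and two further critical dimensions appear.

- For a polyhedron with a two-dimensional recession cone, $x_K$ is inadmissible if and only if $\dim K\ge5$. For a polyhedron with a recession cone of smaller dimension it is always admissible.
- The projection is admissible for all compact convex subsets of $R^p$ if and only if $p\le5$. The $\ell_5$ ball in $R^6$ is a counterexample.

The paper is arranged as follows. Section 2 prepares a formula for the risk gain and criteria for admissibility. Section 3.1 treats volume growth, and Section 3.2 classifies polyhedra. Section 3.3 gives admissibility results for compact sets, and Section 3.4 gives the dominating estimator for $\ell_q$ balls. Examples are in Section 4, and the longer proofs are in the appendices. We do not obtain a necessary and sufficient condition covering all convex sets.

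Among related works, Bock (1982) and Sengupta and Sen (1991) studied shrinkage under polyhedral information. Our formulation also arises in stochastic optimization. Davarnia and Cornuéjols (2017) observed there that constraints can remove Stein's phenomenon. The closest result we know is that of Basu, Nguyen and Sun (2021), who proved admissibility of $x_K$ for bounded boxes with $p\le4$ and left $p\ge5$ open. Theorem 3.2 settles that question. The relation between admissibility and recurrence is due to Brown (1971), and Brown (1980) obtained other critical dimensions by changing the loss.

## 2 Orthogonal projection and risk gain

In this section we collect the tools for proving domination and admissibility. We write $\phi$ for the standard normal density in any dimension, $\phi_T$ for the density of $N(0,TI)$, $Z$ for a standard normal vector, and $B_r$ for the ball of radius $r$ about $0$. The letter $C$ denotes constants which may depend on $K$ and on other fixed parameters.

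We may translate $K$, and we may assume $\dim K=p$. Indeed, suppose an estimator dominates $x_K$, strictly at $\mu^0$. Average it, under $\mu^0$, over the component of $x$ orthogonal to the affine hull of $K$. By Jensen's inequality this gives a dominating estimator for the problem within the affine hull. The converse is clear.

Put $v=x-x_K$. If $x_K+g\in K$, then $\langle v,g\rangle\le0$ and
$$\|x_K-\mu\|^2-\|x_K+g-\mu\|^2=2\langle\mu-x,g\rangle-c(x,g),\qquad c(x,g)=\|g\|^2-2\langle v,g\rangle . \tag{2}$$

Write $x=(y,z)\in R^k\times R^{p-k}$. Suppose that a region of positive measure in $R^{p-k}$ has one-to-one coordinates
$$z=z_0(s)+l\,u(s),\qquad s\in S,\quad l\ge l_0,\quad \|u(s)\|=1,$$
with $dz=J(s,l)\,ds\,dl$. Polar coordinates are one example. The outer normal rays of a convex hypersurface are another. There $J=|I+lH(s)|$, where $H$ is the second fundamental form (Weyl (1939); Lemma 2.1 of Kuriki and Takemura (1997)).

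The next lemma follows their integration by parts along rays. The difference is that we also average over $y$ before asking for positivity.

**Lemma 2.1** *Let $g=J^{-1}(g_1,-g_2u)$ when $z$ is in this region and $g=0$ otherwise, where $g_1\in R^k$ and $g_2\in R$. Assume that $g$ is bounded, $x_K+g\in K$, $g_2$ is $C^1$ in $l$, $g_2\ge0$ at $l=l_0$, and $g_1,g_2,\partial_lg_2$ have polynomial growth. If*
$$\Gamma=\int\{2\langle a-y,g_1\rangle+2\partial_lg_2-Jc(x,g)\}\phi(y-a)\,dy>0 \tag{3}$$
*for all $s\in S$, $l\ge l_0$ and $a\in R^k$, then $x_K+g$ has strictly smaller risk than $x_K$ at every $\mu$.*

**Proof.** Write $\mu=(a,\mu')$ and $\vartheta=\langle u,\mu'-z_0(s)\rangle$. Given $s$, the density of $(y,l)$ is proportional to $J\phi(y-a)\phi(l-\vartheta)$. The product of (2) and $J$ is
$$2\langle a-y,g_1\rangle+2(l-\vartheta)g_2-Jc(x,g).$$
Integration by parts in $l$ replaces $(l-\vartheta)g_2$ by $\partial_lg_2$ and adds a non-negative boundary term. ∎

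Next define
$$\gamma(x,\xi)=\max_{g\in K-x_K}\{2\langle\xi,g\rangle-c(x,g)\}.$$

**Lemma 2.2** *The function $\gamma$ is convex in $\xi$, and*
$$0\le\gamma(x,\xi)=2\int_0^1\langle\xi,(x+t\xi)_K-x_K\rangle\,dt\le\|\xi\|^2, \tag{4}$$
$$\gamma(x,\zeta-\kappa v)\le\tfrac12\gamma(x,2\zeta)\qquad\text{for }0\le\kappa\le\tfrac12 . \tag{5}$$

**Proof.** It is a maximum of affine functions of $\xi$, attained only at $g=(x+\xi)_K-x_K$. Hence its gradient is $2g$, and (4) follows. For (5), use $\|g\|^2-2(1-\kappa)\langle v,g\rangle\ge c(x,g)/2$. ∎

Let $\pi$ be a finite prior measure with finite second moment. Put $m=\pi*\phi$ and $\xi=\nabla\log m$, so that $\xi(x)$ is the posterior mean of $\mu-x$. By (2), the integrated risk of $x_K$ exceeds the Bayes risk by
$$\mathcal E(\pi)=\int\gamma(x,\xi(x))\,m(x)\,dx .$$
The following are the criteria of Blyth (1951) and Stein (1955).

**Lemma 2.3**

*(a) If priors with densities $\pi_j\ge1$ on $B_1$ satisfy $\mathcal E(\pi_j)\to0$, then $x_K$ is admissible.*

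*(b) If $x_K$ is admissible, then for each $\epsilon>0$ there is a finitely supported $\pi$ with $\pi(\{0\})=1$ and $\mathcal E(\pi)\le\epsilon$.*

**Proof.** (a) Suppose $x_K+g$ is as good as $x_K$. Then $x_K+g/2$ gains at least $E_\mu\|g\|^2/4$. Thus $\int_{B_1}E_\mu\|g\|^2d\mu\le4\mathcal E(\pi_j)$, and $g=0$ a.e.

(b) No estimator is as good as $x_K$ everywhere and better by $\epsilon$ at $\mu_0=0$. The estimators with a given bound on their risk at $0$ form a weakly compact set in $L^2(\phi)$. Each risk is convex and, by Fatou's lemma, weakly lower semicontinuous. So the requirements already fail on a finite set $\mu_0,\dots,\mu_N$.

Consider the vectors which are coordinatewise at least $(R(\hat\mu,\mu_i)-R(x_K,\mu_i))_i$ for some $\hat\mu$. They form a convex set, closed by the same compactness, which contains $0$ and omits $(-\epsilon,0,\dots,0)$. Strict separation gives non-negative weights, with positive weight at $\mu_0$. These weights, normalized, define $\pi$. ∎

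## 3 Admissibility and improvement of the projection

### 3.1 Sets of large volume growth

Take $0$ in the relative interior of $K$. Let $V(r)$ be the volume of $K\cap B_r$ within the affine hull.

**Theorem 3.1** *For any closed convex $K$, the projection $x_K$ is inadmissible if*
$$\int_1^\infty\frac{r\,dr}{V(r)}<\infty . \tag{6}$$

**Proof.** Let $B_{2\rho}\subset K$ and $K'=K/2$. Since $K'+B_\rho\subset K$, we have $\gamma(x,\xi)\ge\min(\|\xi\|^2,\rho\|\xi\|)$ on $K'$. Let $\pi$ be finitely supported with $\pi(\{0\})=1$.

Consider a segment in $K'$ of length at most $\ell$, where $\ell\ge1$. On it let $I$ be the integral of $\gamma m$, $M$ the maximum of $m$, and $D$ the oscillation of $\sqrt m$. Then
$$D\sqrt M\le\int\|\xi\|m\le I/\rho+\sqrt{\ell MI}.$$
Since $D\le\sqrt M$, it follows that $D^2\le C\ell I$.

By (6), $K$ is unbounded, so it has a unit recession direction $e$. Let $X_j$, $j\ge0$, be independent and uniform on $2^je+(K'\cap B_{2^{j-2}})$. Convexity gives $V(2r)\le2^pV(r)$. Hence each point $(1-t)X_j+tX_{j+1}$, $0\le t\le1$, has density at most $C/V(2^j)$. It lies in $K'$ and in the shell $2^{j-1}\le\|x\|\le2^{j+2}$. If $\mathcal E_j$ is the integral of $\gamma m$ over that shell, then
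$$E\bigl(\sqrt{m(X_j)}-\sqrt{m(X_{j+1})}\bigr)^2\le C4^j\mathcal E_j/V(2^j).$$
The shells have bounded overlap, $m\ge\phi$, and $m$ vanishes at infinity. The Schwarz inequality gives
$$0<E\sqrt{\phi(X_0)}\le C\Bigl\{\mathcal E(\pi)\sum_j4^j/V(2^j)\Bigr\}^{1/2}.$$
The sum is finite by (6). So $\mathcal E(\pi)$ is bounded away from zero, and Lemma 2.3(b) applies. ∎

**Remark 3.1** Condition (6) is the classical volume test for transience on manifolds of non-negative Ricci curvature; see Grigor'yan (1999).

### 3.2 Polyhedra

The recession cone of $K$ is $\{e\mid K+e\subset K\}$. Let $n$ be its dimension.

**Theorem 3.2** *Let $K$ be a polyhedron. Then $x_K$ is inadmissible if and only if $n\ge3$, or $n=2$ and $\dim K\ge5$.*

We need two lemmas, proved in Appendices A and B. Let $A(x)$ be the orthogonal projector onto the direction space of the face whose relative interior contains $x_K$.

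**Lemma 3.1** *For a polyhedron $K$ there are $\delta>0$ and a convex 2-Lipschitz function $f$, with $\operatorname{dist}(\cdot,K)\le f\le2\operatorname{dist}(\cdot,K)$, such that*
$$A(x)\nabla f(\mu)=0$$
*whenever $f$ is differentiable at $\mu$ and $\|x-\mu\|<\delta f(\mu)$.*

**Lemma 3.2** *Fix $k\ge1$ and $\rho>0$, and put $T=t^{3/4}$. For all large $t$ there is a vector field $G_t$ on $R^k$, vanishing outside $[-\rho,\rho]^k$ and measurable in $(t,y)$, such that $\|G_t\|\le e^{t/4}$ and*
$$\partial_T\phi_{T+1}-\operatorname{div}(G_t*\phi)\ge-t^{-2}\phi_{T+1}\quad\text{on }R^k. \tag{7}$$

**Proof of Theorem 3.2.** If $n\ge3$, then $V(r)\ge r^3/C$ for $r\ge1$, and Theorem 3.1 applies.

*The case $n=2$, $p\ge5$.* Write $x=(y,z)$, with $z$ in the span of the recession cone and $y\in R^k$, $k=p-2\ge3$. Let $P$ be the image of $K$ in the $y$-space. We may assume $P\supset[-2\rho,2\rho]^k$.

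Let $S$ be a closed arc of unit vectors interior to the recession cone. Since $K$ is the sum of a polytope and this cone, $P\times\{lu\}\subset K$ for $u\in S$ and large $l$. Hence $(y,lu)_K=(y_P,lu)$ for every $y$.

Use Lemma 2.1 in polar coordinates, where $J=l$. Put $t=\log l$, $T=t^{3/4}$ and $F=(1-t^{-1/8})/8$. With a dot denoting $d/dt$, take
$$g_1=F\dot T\,G_t(y)/l,\qquad g_2=F\phi_T(y).$$
For large $l_0$ we have $x_K+g\in K$ and $\langle v,g\rangle=0$. Therefore
$$l\Gamma=2\dot F\phi_{T+1}+2F\dot T\{\partial_T\phi_{T+1}-\operatorname{div}(G_t*\phi)\}-(\|g_1\|^2+g_2^2)*\phi .$$
Here $2\dot F=t^{-9/8}/32$ and $0\le2F\dot T\le1$. Because $k\ge3$,
$$g_2^2*\phi\le F^2T^{-k/2}\phi_{T+1}\le t^{-9/8}\phi_{T+1}/64 .$$
Also $(\|g_1\|^2*\phi)(a)\le Ce^{-3t/2}e^{-\|a\|^2/4}\le e^{-t}\phi_{T+1}(a)$ for large $t$. By (7),
$$l\Gamma\ge(t^{-9/8}/64-t^{-2}-e^{-t})\phi_{T+1}>0$$
when $l_0$ is large. Thus $x_K$ is inadmissible.

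*The cases $n\le1$, and $n=2$ with $p\le4$.* Let $0\in K$. The projection is piecewise affine, so (4) reads
$$\gamma(x,\xi)=2\int_0^1(1-t)\|A(x+t\xi)\xi\|^2dt .$$
Suppose $\pi=h^2$ with $\|\nabla\log h\|\le3$. Then $\xi$ is the posterior mean of $2\nabla\log h$, and $\|\xi\|\le6$. Jensen's inequality gives
$$\mathcal E(h^2)\le4Q(\nabla h),\qquad Q(X)=\int E\sup_{\|x-\mu\|\le\|Z\|+6}\|A(x)X(\mu)\|^2d\mu . \tag{8}$$
The functional $\sqrt Q$ is a seminorm bounded by the $L^2$ norm, and $Q$ is additive over disjoint supports.

For large $R$, put
$$w(r)=\frac{c_R\min\{1,(R/r)^{p+2}\}}{r\log R}\quad(r\ge\sqrt R),$$
and $w=0$ otherwise. Choose $c_R$ so that $\int w=1$; then $c_R\to2$. With $f$ from Lemma 3.1 and $L=b\sqrt{\log R}$, define
$$h_R(\mu)=e^{-(f(\mu)-L)_+}\int_{\|\mu\|}^\infty w(r)\,dr .$$
For large $R$, $\|\nabla\log h_R\|\le3$ and $h_R=1$ on $B_{L/2}$. Since $K$ lies within bounded distance of an $n$-dimensional subspace,
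$$\int_{B_r}e^{-2(f-L)_+}\,d\mu\le Cr^nL^{p-n}.$$

Write $\nabla h_R=X_1+X_2$, where $X_1$ comes from the radial factor. Summing over dyadic shells gives
$$Q(X_1)\le CL^{p-n}\int w(r)^2r^{n-1}dr .$$
This tends to zero if $n\le1$. If $n=2$ it is $O(L^{p-2}/\log R)$, which is bounded for $p\le4$.

The field $X_2$ is a multiple of $\nabla f$ supported on $\{f\ge L\}$. By Lemma 3.1,
$$Q(X_2)\le4\Pr(\|Z\|+6\ge\delta L)\int h_R^2\le Ce^{-\delta^2L^2/4}R^2L^p,$$
which tends to zero for a large fixed $b$. So $Q(\nabla h_R)$ is bounded.

Finally choose $R_j$ and $r_j$ increasing so fast that $\nabla h_{R_j}$ vanishes on $B_{r_j}$ and has $L^2$ norm at most $2^{-j}$ outside $B_{r_{j+1}}$. The average $h=N^{-1}\sum_{j=1}^Nh_{R_j}$ satisfies $\|\nabla\log h\|\le3$ and
$$\sqrt{Q(\nabla h)}\le(C\sqrt N+1)/N\to0 .$$
Admissibility follows from (8) and Lemma 2.3(a). ∎

### 3.3 Compact convex sets

Let
$$\mathrm{df}(\mu)=E_\mu[\operatorname{div}x_K]$$
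be the degrees of freedom of the projection (Meyer and Woodroofe (2000)). For a piecewise smooth boundary, $\operatorname{div}x_K=p-d(x)$, where $d(x)$ is the average codimension of Kuriki and Takemura (1997).

**Theorem 3.3** *Let $K$ be compact and convex. Then $x_K$ is admissible in each of the following cases.*

*(a) As $r\to\infty$,*
$$\int_{B_r}\mathrm{df}(\mu)^3\,d\mu=O(r^4\log r). \tag{9}$$

*(b) $\dim K\le5$.*

*(c) The support function of $K$ is $C^\infty$ away from the origin.*

The proof is in Appendix C. It uses priors whose posterior means shrink $x$ almost exactly toward $x_K$. Exact shrinkage of this kind would leave the projection unchanged.

### 3.4 Improving the projection onto an $\ell_q$ ball

Let $K$ be an $\ell_q$ ball in $R^p$ of any positive radius, with $1<q<\infty$. Put $\beta=1/(q-1)$. Suppose that
$$\beta\text{ is not an odd integer},\qquad p>5+3\beta . \tag{10}$$

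Write $x=(y,z)\in R\times R^{p-1}$, and let $K_0$ be the section of $K$ by $y=0$. Fix a compact piece $S$ of $\partial K_0$, of positive area, on which no coordinate vanishes. We use the normal coordinates $z=s+lu$. The curvatures on $S$ are positive, so $J=|I+lH(s)|\asymp l^{p-2}$. Let $v_1$ and $v_u$ be the components of $v=x-x_K$ along the first axis and along $(0,u)$. Put $\omega=v_1/v_u$.

Fix $0<\epsilon<\min(1,\beta)$ with
$$3(1+\beta)\epsilon<p-5-3\beta . \tag{11}$$
Choose a smooth odd function $\Psi$, supported in $1\le|r|\le2$, such that
$$\int r^i\Psi(r)\,dr=0\quad(0\le i\le N),\qquad\int\operatorname{sgn}(r)|r|^\beta\Psi(r)\,dr=-1 . \tag{12}$$
It exists because $r^\beta$ is not a linear combination of odd powers on $[1,2]$.

Put $w=l^{-\epsilon}$. Let $\chi(y)=\operatorname{sgn}y$ for $1/2\le|y|\le1$, and $\chi=0$ otherwise. The proposed estimator is $x_K+g$, where $g$ is as in Lemma 2.1 with
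$$\begin{aligned}\psi&=(l^\epsilon-l_0^\epsilon)(l/w)^{1+\beta}\Psi(y/w),\\ g_1&=\psi+\eta l^{\epsilon-1}\chi(y),\qquad g_2=\omega\psi+3\eta l^{\epsilon-2}\end{aligned} \tag{13}$$
for $|y|\le1$, and $g_1=g_2=0$ for $|y|>1$.

**Theorem 3.4**

*(a) Assume (10). If first $N$ is chosen large, then $\eta>0$ small, and then $l_0$ large, the estimator (13) takes values in $K$ and has strictly smaller risk than $x_K$ at every $\mu\in R^p$.*

*(b) For $2<q<\infty$, the projection is inadmissible if and only if $p>5+3/(q-1)$.*

The proof is in Appendix D.

**Remark 3.2** The terms containing $\psi$ move the estimate tangentially to $\partial K$. Their first component oscillates quickly and is nearly removed by the normal density. The slope $\omega$ contains a singular term $\operatorname{sgn}(y)|y|^\beta$, so the other component survives averaging and acts as shrinkage along the ray. The terms containing $\eta$ absorb the errors and keep the estimate in $K$. We make no claim that the gain is numerically large.

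**Corollary 3.1** *The projection is admissible for all compact convex subsets of $R^p$ if and only if $p\le5$. For $p\ge6$, the sets with admissible projection and those with inadmissible projection are both dense among compact convex sets in Hausdorff distance.*

**Proof.** The first statement follows from Theorems 3.3(b) and 3.4 with $q=5$. Polytopes are dense, and Theorem 3.2 applies to them.

Now let $K$ be any compact convex set, and put $u^*=(0,1,\dots,1)/\sqrt{p-1}$. Let $B$ be a small $\ell_5$ ball centered at a point of $K$ maximizing $\langle\cdot,u^*\rangle$, and let $K'$ be the convex hull of $K\cup B$. Near $u^*$ the support function of $B$ exceeds that of $K$. Thus $x_{K'}=x_B$ whenever the direction of $x-x_B$ is near $u^*$.

Construct (13) for $B$, with $S$ a small piece around the point with normal $u^*$ and with $l_0$ large. Then $x_{K'}=x_B$ wherever $g\ne0$. So $x_{K'}+g$ takes values in $K'$ and has the same positive gain. ∎

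## 4 Examples

We close with some familiar constraints. As before, $\mu$ ranges over $R^p$ and estimators take values in $K$.

### 4.1 Boxes and bounds on differences

Let $K$ be a product of $p$ nondegenerate closed intervals, $n$ of which are unbounded. Theorem 3.2 shows that coordinatewise truncation is admissible for $[-1,1]^k\times R$ for every $k$. It is admissible for $[-1,1]^2\times R^2$ and inadmissible for $[-1,1]^3\times R^2$.

Next let $K$ be defined by a positive bound on the sum of the absolute $j$-th differences of $\mu_1,\dots,\mu_p$, where $p>j$. Then $n=j$.

- For $j=1$ (total variation), the projection is admissible for all $p$.
- For $j=2$ (linear trend filtering), it is admissible exactly for $p\le4$.
- For $j\ge3$, it is inadmissible.

### 4.2 Curved sets

Theorem 3.1 applies to every closed convex cone of dimension at least three, without any smoothness assumption. For the paraboloid $\{x_1\ge x_2^2+\dots+x_p^2\}$ we have $V(r)\asymp r^{(p+1)/2}$. Its projection is therefore inadmissible for $p\ge4$, although its recession cone is a half-line.

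Theorem 3.3(c) covers all ellipsoids. It also covers the $\ell_q$ ball when $q/(q-1)$ is an even integer. Consequently the projection onto the $\ell_q$ ball, $1\le q\le\infty$, is admissible in all dimensions if and only if
$$q\in\{1,\infty\}\cup\{2,\tfrac43,\tfrac65,\dots\}.$$
For the remaining $q<2$ we have not proved that the bound in (10) is sharp. For $q>2$ the exact values are as follows.

**Table 4.1.** Dimensions in which the projection onto the $\ell_q$ ball is inadmissible.

| $2<q\le5/2$ | $5/2<q\le4$ | $4<q<\infty$ |
|---|---|---|
| $p\ge8$ | $p\ge7$ | $p\ge6$ |

## A Proof of Lemma 3.1

We adapt a construction of Graf (1990) and Yafaev (1993) from many-body scattering. If $K=R^p$, take $f=0$. Otherwise let $\sigma_K$ be the support function. For each nonzero normal cone $N$ of $K$, put $\epsilon_N=\epsilon^{\dim N}$, with $\epsilon$ small, and define
$$f_N(x)=\max_{u\in N,\ \|u\|\le1}\{\langle x,u\rangle-\sigma_K(u)\},\qquad f=\max_N(1+\epsilon_N)f_N .$$
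Since $\max_Nf_N=\operatorname{dist}(\cdot,K)$, only the orthogonality needs proof.

Let $x\notin K$ and $v=lu_0$ with $\|u_0\|=1$. Let $N_x$ be the normal cone at $x_K$. We have $\langle x,u\rangle-\sigma_K(u)\le\langle v,u\rangle$, with equality for $u\in N_x$. We claim that
$$f(x)-(1+\epsilon_N)f_N(x)\ge\epsilon_Nl\qquad\text{if }N\not\subset N_x . \tag{14}$$

This is clear if $f_N(x)\le(1-2\epsilon_N)l$. Otherwise $\operatorname{dist}(u_0,N)^2\le4\epsilon_N$. The cone $N'=N\cap N_x$ is a normal cone and a proper face of $N$. The error bound of Hoffman (1952) for polyhedral cones gives $\operatorname{dist}(u_0,N')\le C\operatorname{dist}(u_0,N)$ for $u_0\in N_x$. Hence, for small $\epsilon$, $N'$ is nonzero and $f_{N'}(x)\ge(1-C\epsilon_N)l$. It follows that
$$f(x)\ge(1+\epsilon_N/\epsilon)(1-C\epsilon_N)l\ge(1+2\epsilon_N)l .$$
As $f_N(x)\le l$, this proves (14).

Put $\delta=\epsilon^p/16$. If $\|x-\mu\|<\delta f(\mu)$, then $x\notin K$ and $\|x-\mu\|<\epsilon^pl/4$. The left side of (14) is 4-Lipschitz in $x$. So every cone attaining the maximum at $\mu$ is contained in $N_x$. Therefore $\nabla f(\mu)\in N_x$, which is annihilated by $A(x)$. ∎

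## B Proof of Lemma 3.2

Put $W=T+1$. Let $q_i(a)$ be the probability density proportional to $\|a\|^{2i}\phi(a)$. Expansion of $\phi_W/\phi$ gives
$$\phi_W=\sum_{i\ge0}w_iq_i,\qquad w_i=\binom{i+k/2-1}{i}W^{-k/2}(1-1/W)^i .$$
The derivatives
$$c_i=\partial_Ww_i=w_i\Bigl(\frac i{WT}-\frac k{2W}\Bigr)$$
satisfy $\sum c_i=0$ and $\sum|c_i|\le k$. They are positive for $i>kT/2$.

Let $N=\lceil t^{7/8}\rceil$. Since $w_i\le(i+k)^ke^{-i/W}$, the tail $\tau=\sum_{i>N}c_i$ decreases faster than any power of $t$.

We have $\operatorname{div}(a\,q_i)=(k+2i)(q_i-q_{i+1})$. Hence
$$\sum_{i\le N}c_i(q_i-q_0)=\operatorname{div}(\phi P),$$
where $P$ is a polynomial vector field of degree less than $2N$ with coefficients bounded by $e^{CN}$. For large $t$ it follows that
$$\partial_W\phi_W\ge\operatorname{div}(\phi P)-\tau\phi . \tag{15}$$

Let $M=\lceil t^{15/16}\rceil$, and let $L_\alpha$ be the orthonormal product Legendre polynomials on $[-\rho,\rho]^k$. On this cube define
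$$\tilde G(y)=\sum_{|\alpha|\le M}(L_\alpha(\partial)P)(0)\,L_\alpha(y),\qquad G_t(y)=e^{\|y\|^2/2}\tilde G(y),$$
and set both to zero elsewhere. Then $\int y^\alpha\tilde G\,dy=\partial^\alpha P(0)$ for $|\alpha|\le M$.

The coefficients of the $L_\alpha$ are at most $e^{CM}$. The derivatives of $P$ at $0$ are at most $e^{CN\log N}$. Hence $\|G_t\|\le e^{CM}\le e^{t/4}$ for large $t$.

Now $(G_t*\phi)(a)=\phi(a)\int\tilde G(y)e^{\langle a,y\rangle}dy$, and the integral has Taylor polynomial $P$ through degree $M$. Taylor's remainder for it and its first derivatives gives
$$|\operatorname{div}(G_t*\phi-\phi P)(a)|\le\frac{e^{CM}}{M!}(1+\|a\|)^{M+2}e^{C\|a\|}\phi(a)\le e^{CM}M^{-M/2}e^{-\|a\|^2/4}.$$
Since $\phi_W(a)\ge(2\pi W)^{-k/2}e^{-\|a\|^2/4}$, this and (15) imply (7). ∎

## C Proof of Theorem 3.3

Assume $0\in K$, and write $l(\mu)=\operatorname{dist}(\mu,K)$. Constants do not depend on the large parameter $R$.

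### C.1 Proof of (a) and (b)

Put
$$\tau(x)=\int e^{-\|x-y\|}\operatorname{div}y_K\,dy .$$
This function is bounded, and $\tau(x+z)\le e^{\|z\|}\tau(x)$.

The projection is the gradient of the convex function $\varphi=(\|x\|^2-l^2)/2$. Every convex function $\varphi_0$ satisfies $\sup_{B_1}\|\nabla\varphi_0\|\le C\int_{B_2}|\varphi_0|$ (Evans and Gariepy (1992), Section 6.3). Apply this to $\varphi$ minus an affine function, and use Poincaré's inequality twice. Since $\|\nabla^2\varphi\|\le\Delta\varphi$, the oscillation of the projection on $x+B_1$ is at most $C\tau(x)$. Summing along a segment, we obtain
$$\|(x+z)_K-x_K\|\le Ce^{2\|z\|}\tau(x). \tag{16}$$

Define
$$w(r)=\frac{\epsilon_R\min\{1,(R/r)^{p+2}\}}{r\log r}\quad(r\ge r_0),\qquad h(r)=\int_r^\infty w,$$
with $w=0$ for $r<r_0$. Choose $\epsilon_R$ so that $h(0)=1$. Then $\epsilon_R\sim1/\log\log R$. Integration over $[r,2r]$ shows that $w(r)\le2^{p+4}h(r)/r$ if $r_0\ge2$.

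Take the prior density
$$\pi=h(l)^2+b,\qquad b=2h(l)w(l)/l,$$
where $b=0$ for $l<r_0$. Fix $r_0$ so large that $b\le h(l)^2$. The function $\log h(l)$ is Lipschitz uniformly in $R$, so $m\asymp h(l)^2$.

The gradient of $h(l(\mu))^2$ is $-b(\mu)(\mu-\mu_K)$. With $\mu=x+Z$, we therefore have the exact identity
$$\nabla m(x)=E[b(\mu)\{Z-(\mu-\mu_K)\}]=-E[b(\mu)(x-\mu_K)].$$
Thus $\xi=\zeta-\kappa v$, where
$$\kappa=E[b(\mu)]/m\le\tfrac12,\qquad\zeta=E[b(\mu)(\mu_K-x_K)]/m .$$

With $r=2+\|x\|$, put
$$W(x)=\frac{\epsilon_R\min\{1,(R/r)^{p+2}\}}{r^2\log r}.$$
Then $W(x+z)\le C(1+\|z\|)^CW(x)$, $W\le Ch(l)$ and $b\le Ch(l)W$. By (16),
$$\|\zeta\|\le CW\tau/h(l).$$

Fix a unit lattice cube $D$. Each of $W$, $\tau$ and $h(l)$ varies by a bounded factor on $D$, and we evaluate them at its center. On $D$, the vector $2\zeta$ lies in the convex hull of the points $te$. Here $e$ runs over the signed coordinate vectors, and $t=CW\tau/h(l)$ is bounded. By (4) and monotonicity of the projection,
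$$\gamma(x,te)\le2t\langle e,(x+te)_K-x_K\rangle .$$
Along a unit segment from $x^0$ to $x^0+e$, the integral of this inner product equals
$$\int_0^t\langle e,(x^0+(1+r)e)_K-(x^0+re)_K\rangle\,dr\le Ct\tau .$$
Convexity of $\gamma$ and (5) now give
$$\int_D\gamma(x,\xi)m\,dx\le Ch(l)^2t^2\tau\le CW^2\tau^3 .$$

Since $e^{-\|\cdot\|}\le Ce^{-\|\cdot\|}*\phi$, we have $\tau\le Ce^{-\|\cdot\|}*\mathrm{df}$. Sum over the cubes, apply Jensen's inequality, and use (9) on dyadic shells. This yields
$$\mathcal E(\pi)\le C\int W^2\,\mathrm{df}^3\le C\epsilon_R^2\sum_{j\ge1}\frac{\min\{1,R2^{-j}\}}j\le\frac C{\log\log R}.$$
Lemma 2.3(a) proves (a).

For (b), note that $0\le\mathrm{df}\le p$ and that $\mathrm{df}(\mu)$ is the divergence of the bounded field $E_\mu[x_K]$. The divergence theorem gives $\int_{B_r}\mathrm{df}^3\le Cr^{p-1}$. So (9) holds when $p\le5$. ∎

### C.2 Proof of (c)

For $x\notin K$ we have $x=v+\nabla\sigma_K(v)$. Under the scaling $x=rx'$, $v=rv'$ this becomes $x'=v'+r^{-1}\nabla\sigma_K(v')$. The inverse function theorem gives $\|\nabla^il(x)\|\le C_i\|x\|^{1-i}$ for large $\|x\|$.

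Choose a smooth, positive, nonincreasing function $h$, equal to $2$ on $[0,1]$ and to $r^{-p-3}$ for $r\ge2$. Put $M=h(l/R)$. Then
$$\|\nabla^iM\|\le C_iR^{-i}M,\qquad M(x+z)\le C(1+\|z\|)^{p+3}M(x).$$
Take
$$\pi=\sum_{i<p}\frac{(-\Delta/2)^iM}{i!}=M\{1+O(R^{-2})\}.$$
For large $R$ it is positive, and at least $1$ on $B_1$. The heat equation gives
$$\frac d{dt}\Bigl\{\phi_t*\sum_{i<p}\frac{(-t\Delta/2)^iM}{i!}\Bigr\}=\frac{(-t)^{p-1}}{(p-1)!}\,\phi_t*(\Delta/2)^pM .$$
Integrating over $0<t<1$, we get $|m-M|+\|\nabla(m-M)\|\le CR^{-2p}M$.

Also $\nabla M=-\kappa_0v$ with $0\le\kappa_0\le CM/R^2$. Hence $\xi=\zeta-\kappa v$ with $0\le\kappa\le1/2$ and $\|\zeta\|\le CR^{-2p}$. Lemma 2.2 gives $\mathcal E(\pi)\le CR^{-3p}$, and Lemma 2.3(a) applies. ∎

## D Proof of Theorem 3.4

Write $K=\{G\le G_0\}$, where $G(x)=\sum|x_i|^q/q$, and put $\Phi(z)=G(0,z)$. In D.1 and D.2, estimates are uniform in $s\in S$, and $o(1)$ refers to $l\to\infty$.

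### D.1 The estimator takes values in $K$

Let $x=(y,s+lu)$ with $|y|\le1$, and put $\lambda=1/l$. By convexity, $x_K=(t,\sigma)$ if for some $\theta>0$
$$y=t+l\theta\operatorname{sgn}(t)|t|^{q-1},\qquad\lambda(\sigma-s)+\theta\nabla\Phi(\sigma)=u,\qquad\Phi(\sigma)=G_0-|t|^q/q . \tag{17}$$

Near $S$ the function $\Phi$ is smooth with positive definite Hessian. By the implicit function theorem, the last two equations define $\sigma$ and $\theta$ as smooth functions of $(s,\lambda,|t|^q)$ near $\lambda=t=0$. When $t=0$, they give $\sigma=s$ and $\theta=\theta_0=1/\|\nabla\Phi(s)\|$.

By continuity, the first equation then has a solution $t$ between $0$ and $y$, with $|t|\le C(\lambda|y|)^\beta$. Thus
$$0\le v_1\operatorname{sgn}y\le1,\qquad v_u=l+|t|^qb=l+o(1), \tag{18}$$
where $b$ is smooth in $(s,\lambda,|t|^q)$.

For $w\le y\le1$, substitute $t=(\lambda y)^\beta T$. The first equation becomes
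$$\theta T^{q-1}=1-\lambda^\beta y^{\beta-1}T .$$
Since $\epsilon<\beta$, the four quantities
$$\lambda,\qquad\lambda y,\qquad(\lambda y)^\beta,\qquad\lambda^\beta y^{\beta-1} \tag{19}$$
tend to zero uniformly. So $T$ is a smooth function of $s$ and (19), with limit $U_0(s)=\theta_0^{-\beta}>0$. From $\omega=(y-t)/(l+t^qb)$ we get
$$\omega=\lambda y-\lambda(\lambda y)^\beta U,\qquad U=\frac{T+(\lambda y)^2T^qb}{1+\lambda t^qb}. \tag{20}$$
Here $U$ is also smooth in $s$ and (19), with limit $U_0(s)$. By symmetry, $\omega$ is odd in $y$.

The terms of (13) containing $\psi$ are orthogonal to $v$. Hence (18) gives, for large $l$,
$$-4\eta l^{\epsilon-1}\le J\langle v,g\rangle\le-\eta l^{\epsilon-1}. \tag{21}$$

Put $\varrho=l^{3+\beta-p+(2+\beta)\epsilon}$. The first component of $g$ is $O(\varrho)$, and its $u$-component is $O(\varrho/l)$. The first component vanishes unless $|y|\ge w$. In that range $|t|\asymp(|y|/l)^\beta$. So $\varrho=o(|t|)$ by (11), and $|t|^{q-2}\le Cl^{\beta-1+\beta\epsilon}$.

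Since $\nabla G(x_K)=v/(l\theta)$, Taylor's formula and (21) give
$$G(x_K+g)-G_0\le-\eta l^{\epsilon-p}/C+Cl^{5+3\beta-2p+(4+3\beta)\epsilon}.$$
By (11) this is negative for large $l$. Thus $x_K+g\in K$ when $l_0$ is large.

Condition (11) also gives $J\|g\|^2=o(l^{\epsilon-1})$. Together with (21), this shows that for large $l_0$
$$2\partial_l(3\eta l^{\epsilon-2})-Jc(x,g)\ge-9\eta l^{\epsilon-1}. \tag{22}$$

### D.2 Proof of (a)

It remains to verify (3), since $g_2\ge0$ at $l_0$. Put $e_a(y)=\exp(ay-y^2/2)$. Then $\phi(y-a)=\phi(a)e_a(y)$ and $e_a'=(a-y)e_a$. For each $i$,
$$|e_a^{(i)}(y)|\le C_i\cosh a\qquad(|y|\le1/2,\ a\in R). \tag{23}$$
We take $l_0$ large enough that $2w<1/2$.

By (12), (23) and Taylor's formula, the integrals
$$\int\Psi(r)e_a'(wr)\,dr,\qquad\int\Psi(r)\,wr\,e_a(wr)\,dr$$
are $O(w^N)\cosh a$. The same bound holds after applying $w\partial_w$ to the second. The remaining factors in $\psi$ are bounded by a fixed power of $l$. So, for $N$ large,
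$$\Bigl|\int\psi e_a'\,dy\Bigr|+\Bigl|\partial_l\int\psi\,\frac yl\,e_a\,dy\Bigr|\le Cl^{-2}\cosh a . \tag{24}$$

By (20),
$$\int\psi\,(\omega-y/l)\,e_a\,dy=(l^\epsilon-l_0^\epsilon)I,\qquad I=-\int\operatorname{sgn}(r)|r|^\beta\Psi(r)\,U\,e_a(wr)\,dr,$$
where $U$ is evaluated at $y=w|r|$. There each quantity in (19) is a negative power of $l$ times a bounded function of $r$. Hence (12) and (23) give, uniformly in $a$,
$$I=U_0(s)+o(1)\cosh a,\qquad l\,\partial_lI=o(1)\cosh a .$$
Consequently
$$\partial_l\int\psi\,(\omega-y/l)\,e_a\,dy=l^{\epsilon-1}\{\epsilon U_0(s)+o(1)\cosh a\}. \tag{25}$$
The bounds in (24) and (25) are uniform in $l_0\le l$.

The term $\chi$ and (22) together contribute at least $\eta l^{\epsilon-1}B(a)$ to $\Gamma/\phi(a)$, where
$$B(a)=4e^{-1/2}\cosh a-4e^{-1/8}\cosh(a/2)-9\int_{-1}^1e_a(y)\,dy .$$
The last two terms are $o(\cosh a)$ as $|a|\to\infty$. Hence $B(a)\ge\cosh a-C_1$ for an absolute constant $C_1>0$. Altogether,
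$$\frac{\Gamma}{\phi(a)\,l^{\epsilon-1}}\ge2\epsilon U_0(s)-C_1\eta+\{\eta-o(1)\}\cosh a .$$
Take $0<\eta\le\epsilon\min_SU_0/C_1$ and then $l_0$ large. The right side is positive for all $s\in S$, $l\ge l_0$ and $a\in R$. Lemma 2.1 proves (a). ∎

### D.3 Proof of (b)

Now $0<\beta<1$. By (a), only admissibility for $p\le5+3\beta$ remains.

For $x\notin K$ write $s=x_K$. Then $x_i=b_is_i$, where $b_i=1+\nu|s_i|^{q-2}$ and the Lagrange multiplier satisfies $\nu\asymp\|x\|$ for large $\|x\|$. Let
$$D=\operatorname{diag}\{1+(q-1)\nu|s_i|^{q-2}\},\qquad u=\nabla G(s).$$
Differentiating the equations for $s$ shows that the Jacobian matrix of the projection is
$$D^{-1}-\frac{D^{-1}uu'D^{-1}}{u'D^{-1}u}.$$
So $\operatorname{div}x_K\le\sum1/b_i$. From $b_i\ge\nu(|x_i|/b_i)^{q-2}$ we obtain $1/b_i\le\nu^{-\beta}|x_i|^{\beta-1}$. Taking expectations gives
$$\mathrm{df}(\mu)\le C(1+\|\mu\|)^{-\beta}\sum_i(1+|\mu_i|)^{\beta-1}.$$
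The integral of $\mathrm{df}^3$ over $r/2\le\|\mu\|\le r$ is therefore at most
$$Cr^{p-1-3\beta}\int_0^r(1+y)^{3\beta-3}\,dy .$$
If $\beta\le2/3$, this is $O(r^4\log r)$. If $2/3<\beta<1$, it is $O(r^{p-3})$, and $p\le5+3\beta$ forces $p\le7$. In both cases summation over dyadic shells gives (9), and Theorem 3.3(a) applies. ∎

## References

Basu, A., Nguyen, T. and Sun, A. (2021). Admissibility of solution estimators for stochastic optimization. *SIAM J. Math. Data Sci.*, **3**.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, **22**.

Bock, M. E. (1982). Employing vague inequality information in the estimation of normal mean vectors. In *Statistical Decision Theory and Related Topics III*, Academic Press.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**.

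Brown, L. D. (1980). Examples of Berger's phenomenon in the estimation of independent normal means. *Ann. Statist.*, **8**.

Davarnia, D. and Cornuéjols, G. (2017). From estimation to optimization via shrinkage. *Oper. Res. Lett.*, **45**.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Graf, G. M. (1990). Asymptotic completeness for $N$-body short-range quantum systems: a new proof. *Comm. Math. Phys.*, **132**.

Grigor'yan, A. (1999). Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bull. Amer. Math. Soc.*, **36**.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, **49**.

Kuriki, S. and Takemura, A. (1997). James-Stein type estimator by shrinkage to closed convex set with smooth boundary. Discussion Paper 97-F-22, University of Tokyo.

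Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, **28**.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.*, **34**.

Sengupta, D. and Sen, P. K. (1991). Shrinkage estimation in a restricted parameter space. *Sankhyā A*, **53**.

Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.*, **26**.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, **1**.

Weyl, H. (1939). On the volume of tubes. *Amer. J. Math.*, **61**.

Yafaev, D. (1993). Radiation conditions and scattering theory for $N$-particle Hamiltonians. *Comm. Math. Phys.*, **154**.
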